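# A Short Convergence Proof for SMO-type Methods with non-PSD Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Lin (2003) proposed an SMO-type method for support vector machines whose kernel matrix is symmetric but possibly not positive semidefinite (PSD). Their main convergence theorem says that every limit point satisfies the optimality condition of the dual problem. We give a short, self-contained proof. Near a non-stationary limit point the iterates are trapped, and every step ends at a bound. Modulo the cost $C$, such a step only adds one variable to another, so finitely many points can be visited. This contradicts the strict decrease of the objective function. We also show that the term "local minimum" in the original statement must be read as "stationary point," and that the whole sequence converges.

## 1 Introduction

Let $K$ be a symmetric $l\times l$ kernel matrix, $y\in\{1,-1\}^l$ a vector of labels, and $C>0$. A support vector machine (SVM) is trained by solving

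$$\begin{aligned}\min_\alpha\quad & F(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha\\ \text{subject to}\quad & 0\le\alpha_t\le C,\ t=1,\dots,l,\\ & y^T\alpha=0,\end{aligned}\tag{1.1}$$

with $Q_{st}=y_sy_tK_{st}$ and $e=(1,\dots,1)^T$. Sequential Minimal Optimization (SMO) (Platt 1998) changes two variables at a time. A standard choice is the pair that most violates the Karush-Kuhn-Tucker (KKT) condition (Keerthi, Shevade, Bhattacharyya, and Murthy 2001).

For kernels such as the sigmoid, (1.1) need not be convex. Lin and Lin (2003) adapt the SMO step to this case. Their main convergence result, Theorem 11, states that every limit point of the iterates is a "local minimum." In their (6.2) they identify this notion with the KKT condition, so we use the term *stationary point*. We prove that theorem for the same algorithm, every symmetric $K$, every feasible starting point, and every way of breaking ties. With the usual meaning of local minimum, the statement is false.

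The original proof rests on a decrease estimate that is quadratic in the step length, and then refers to the analysis in (Lin 2001; Lin 2002). The simplest later proof that we know for non-PSD matrices is in (Chen, Fan, and Lin 2006), where non-positive curvature is replaced by a positive constant. It also starts from a quadratic estimate. It then shows that a window of consecutive iterates approaches the limit point, sorts the indices by the limiting gradient, and counts changes of two index sets within the window.

Two ideas from the PSD case are closer to ours. Keerthi and Gilbert (2002) use a decrease estimate that is *linear* in the step length to prove finite termination; see also (Takahashi and Nishi 2005). López and Dorronsoro (2012) bound the number of consecutive steps that end at a bound. This gives an optimal limit point, and convexity does the rest (we follow the account in Torres-Barrán, Alaíz, and Dorronsoro 2020). Our contribution is to obtain such a bound from one congruence, and to replace convexity by a trapping argument of the kind used in (Absil, Mahony, and Andrews 2005). No result from these papers is assumed.

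Section 2 describes the method, and Section 3 contains the entire proof. Section 4 gives two examples concerning the original statement and proof. In Section 5 we show that there is only one limit point, and Section 6 has some discussions. The two limit theorems of Lin and Lin on the sigmoid kernel as $r\to-\infty$ are independent of SMO. Short proofs of them are in Appendix A.

## 2 The SMO-type Method for non-PSD Kernel Matrices

We remove the signs by setting $z_t=y_t\alpha_t$. Let $[A_t,B_t]$ be $[0,C]$ if $y_t=1$ and $[-C,0]$ otherwise. Then (1.1) becomes

$$\begin{aligned}\min_z\quad & f(z)=\tfrac12z^TKz-y^Tz\\ \text{subject to}\quad & A_t\le z_t\le B_t,\ t=1,\dots,l,\\ & e^Tz=0.\end{aligned}\tag{2.1}$$

Write $g(z)=-\nabla f(z)=y-Kz$, so that $g_t(z)=-y_t\nabla F(\alpha)_t$. An ordered pair $(s,t)$ is *violating* at a feasible $z$ if

$$z_s<B_s,\qquad z_t>A_t,\qquad g_s(z)>g_t(z).\tag{2.2}$$

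Its violation is $g_s(z)-g_t(z)$. The point $z$ is *stationary* if no pair is violating, which is condition (6.2) of Lin and Lin. Let $\Delta(z)$ be the largest violation, with $\Delta(z)=0$ at stationary points.

If the iterate $z^k$ is stationary, the sequence stays there. Otherwise the method takes a violating pair $(i,j)$ with violation $\Delta_k\equiv\Delta(z^k)$. Define

$$\eta_{ij}=K_{ii}-2K_{ij}+K_{jj},\qquad R_k=\min(B_i-z_i^k,\ z_j^k-A_j)>0.$$

To obtain $z^{k+1}$, we increase $z_i^k$ and decrease $z_j^k$ by

$$\delta_k=\begin{cases}\min(R_k,\ \Delta_k/\eta_{ij})&\text{if }\eta_{ij}>0,\\ R_k&\text{otherwise.}\end{cases}\tag{2.3}$$

These are rules (6.3) and (6.8) of Lin and Lin, whose $\hat d_j$ and $L$ are $-\delta_k$ and $-R_k$. We call the step *clipped* if $\delta_k=R_k$. A clipped step puts $z_i$ or $z_j$ at a bound.

## 3 The Convergence Proof

Rule (2.3) gives $\delta_k>0$ and

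$$\eta_{ij}\delta_k\le\Delta_k,\quad\text{with equality if the step is not clipped.}\tag{3.1}$$

Expanding the quadratic function $f$, we therefore have

$$f(z^k)-f(z^{k+1})=\delta_k\Delta_k-\tfrac12\eta_{ij}\delta_k^2\ \ge\ \tfrac12\delta_k\Delta_k>0.\tag{3.2}$$

We first look at clipped steps.

**Lemma 1** *The method cannot take infinitely many consecutive clipped steps.*

**Proof.**

Every bound is a multiple of $C$, and a step preserves $z_i+z_j$. Hence, modulo $C$, a clipped step replaces

$$(z_i,z_j)\quad\text{by}\quad(0,\ z_i+z_j)\quad\text{or}\quad(z_i+z_j,\ 0).$$

Suppose that all steps from $z^m$ on are clipped. By induction, the coordinates of each later iterate are congruent modulo $C$ to sums of the numbers $z_1^m,\dots,z_l^m$ over pairwise disjoint, possibly empty, index sets: each step replaces two of these sets by their union and the empty set. There are at most $2^l$ such sums, and each is congruent to at most two points of $[A_t,B_t]$. So the iterates lie in a finite set. This is impossible, because $f$ strictly decreases by (3.2). □

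The main theorem now follows.

**Theorem 1** *For any symmetric $K$ and any feasible $z^0$, every limit point of $\{z^k\}$ is stationary.*

**Proof.**

We may assume that no iterate is stationary. Let $\bar z$ be a limit point. It is feasible, and $f(z^k)$ decreases to $f(\bar z)$.

Suppose that some pair is violating at $\bar z$. The inequalities (2.2) are strict, so there are $\epsilon,\rho>0$ such that $\Delta(z)\ge\epsilon$ for all feasible $z$ with $\|z-\bar z\|_\infty<\rho$. Reduce $\rho$ so that $\rho|\eta_{st}|<\epsilon$ for all $s,t$, and define

$$E_k=\|z^k-\bar z\|_\infty+\frac2\epsilon\big(f(z^k)-f(\bar z)\big).$$

If $E_k<\rho$, then $\Delta_k\ge\epsilon$, and (3.2) gives

$$\|z^{k+1}-z^k\|_\infty=\delta_k\le\frac2\epsilon\big(f(z^k)-f(z^{k+1})\big)\le E_k<\rho.\tag{3.3}$$

The first inequality in (3.3) and the triangle inequality imply $E_{k+1}\le E_k<\rho$. Moreover, $\eta_{ij}\delta_k<\epsilon\le\Delta_k$, so the step is clipped by (3.1).

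As $\bar z$ is a limit point, $E_m<\rho$ for some $m$. By induction all steps from $z^m$ on are clipped, contrary to Lemma 1. □

## 4 Two Examples

### 4.1 Stationary Points and Local Minima

The conclusion of Theorem 1 cannot be improved to local minimality in the usual sense. Take $C=3$,

$$K=\begin{bmatrix}1&1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad y=\begin{bmatrix}1\\1\\-1\end{bmatrix},\qquad z^0=0.$$

The pair $(1,3)$ has the largest violation $\Delta_0=2$, with $\eta_{13}=1$ and $R_0=3$. Thus $z^1=(2,0,-2)^T$. Since $g(z^1)=-e$, the method stays at $z^1$. However, for $0<\tau\le2$ the point $(2-\tau,\tau,-2)^T$ is feasible, and its objective value is

$$-2-\tau^2/2<-2=f(z^1).$$

If an implementation breaks the initial tie in favor of the pair $(2,3)$, exchange the first two rows and columns of $K$.

### 4.2 Steps with Zero Curvature

Lemma 3 of Lin and Lin asserts a decrease of at least $\frac\sigma2\|z^{k+1}-z^k\|_2^2$, and its proof gives a $\sigma>0$ depending only on $K$ and $C$. The case $\eta_{ij}=0$ is taken from the PSD theory. There, $\eta_{ij}=0$ forces rows $i$ and $j$ of $K$ to agree, so $\Delta_k=y_i-y_j=2$.

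For non-PSD matrices, no such $\sigma$ need work for all feasible starting points. Take $C=5$, $0<\tau<1/3$, and

$$K=\begin{bmatrix}0&0&3&-3\\0&0&0&0\\3&0&1&0\\-3&0&0&1\end{bmatrix},\qquad y=\begin{bmatrix}1\\1\\-1\\-1\end{bmatrix},\qquad z^0=\begin{bmatrix}0\\4+3\tau\\-2-2\tau\\-2-\tau\end{bmatrix}.$$

Then $g(z^0)=(1+3\tau,\,1,\,1+2\tau,\,1+\tau)^T$, so the selected pair is $(1,2)$, with $\eta_{12}=0$. The step length is $4+3\tau$, while the decrease $3\tau(4+3\tau)$ tends to zero with $\tau$. Section 3 uses only (3.2), so it needs no separate treatment of such steps.

## 5 Convergence of the Whole Sequence

With a different $E_k$, the same trap shows that the limit point is unique. This section follows the scheme of (Absil, Mahony, and Andrews 2005). It needs a Łojasiewicz inequality for quadratic programs, which is known (e.g., Li and Pong 2018) and which we prove in the required form.

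**Lemma 2** *For any feasible $\bar z$, there are $c,\rho>0$ such that $|f(z)-f(\bar z)|\le c^2\Delta(z)^2$ for all feasible $z$ with $\|z-\bar z\|_\infty<\rho$.*

**Proof.**

Let $J=\{t\mid A_t<z_t<B_t\}$. There are finitely many possible $J$, so it suffices to find constants for each. Let $P$ be the orthogonal projection onto

$$\{u\mid e^Tu=0,\ u_t=0\text{ for }t\notin J\}.$$

If $\rho$ is below every nonzero distance from a $\bar z_t$ to one of its bounds, then $u=z-\bar z$ lies in this subspace. The numbers $g_t(z)$, $t\in J$, differ by at most $\Delta(z)$, and $P$ subtracts their mean and sets the other entries to zero. Hence $\|Pg(z)\|_2^2\le l\Delta(z)^2$.

It remains to bound $|f(z)-f(\bar z)|$ by a multiple of $\|Pg(z)\|_2^2$. If $Pg(\bar z)\ne0$, continuity gives this for small $\rho$. Otherwise, with $M=PKP$,

$$f(z)-f(\bar z)=\tfrac12u^TMu\quad\text{and}\quad Pg(z)=-Mu.$$

The case $M=0$ is trivial. If $M\neq0$, diagonalization gives $|u^TMu|\le\|Mu\|_2^2/\lambda$, where $\lambda$ is the smallest absolute value of a nonzero eigenvalue. □

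**Theorem 2** *For any symmetric $K$ and any feasible $z^0$, the sequence $\{z^k\}$ converges to a stationary point.*

**Proof.**

Assume again that no iterate is stationary. By compactness there is a limit point $\bar z$, and it is stationary by Theorem 1. Take $c,\rho$ from Lemma 2, and let $h_k=\sqrt{f(z^k)-f(\bar z)}>0$. If $\|z^k-\bar z\|_\infty<\rho$, then $h_k\le c\Delta_k$, so by (3.2),

$$h_k-h_{k+1}\ge\frac{h_k^2-h_{k+1}^2}{2h_k}\ge\frac{\delta_k}{4c}.$$

Thus $\|z^k-\bar z\|_\infty+4ch_k$ is non-increasing once it is below $\rho$. It tends to zero along a subsequence, and therefore along the whole sequence. □

## 6 Discussions

The proof of Theorem 1 needs no quadratic decrease estimate, window of iterates, ordering of the gradient, or count of index sets. Because it uses so little, it also applies to several variants.

First, the pair need not be the most violating one. It suffices that its violation $v_k$ be at least $\varphi(\Delta_k)$ for a positive non-decreasing function $\varphi$ on $(0,\infty)$, a condition of the type studied in (Chen, Fan, and Lin 2006). We then use $v_k$ in (2.3), (3.1), and (3.2), and its lower bound $\varphi(\epsilon)$ in the trap.

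Second, the step may be computed from any fixed numbers $\tilde\eta_{ij}\ge\eta_{ij}$. Then (3.1) holds with $\tilde\eta_{ij}$ and (3.2) remains valid, so we only have to choose $\rho$ using $\tilde\eta$. This includes replacing non-positive curvature by a positive constant.

The finite set in Lemma 1 is bounded only exponentially in $l$, so the argument gives no useful iteration count. Rates for convex problems are studied in (List and Simon 2009).

## A Proofs of the Limit Theorems for the Sigmoid Kernel

Here we prove Theorems 4 and 8 of Lin and Lin (2003). The rescaling is theirs. Standard direct arguments replace the results they cite and their separate analysis of the bias.

A *bias* for a stationary $z$ is a number $b$ such that

$$g_t(z)\le b\ \text{ if }z_t<B_t,\qquad g_t(z)\ge b\ \text{ if }z_t>A_t.\tag{A.1}$$

The decision value at $x$ is $\sum_tz_tK(x_t,x)+b$.

**Theorem 3** *Let $x_1,\dots,x_l$ be distinct, $a>0$, and $K(x,x')=\tanh(ax^Tx'+r)$. Put $\theta_r=1+\tanh r$.*

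1. *For all sufficiently negative $r$, the matrix $K+ee^T$ is positive definite.*
2. *Fix $\tilde C>0$, and suppose that the SVM with kernel $H(x,x')=e^{2ax^Tx'}$ and cost $\tilde C$ has a unique bias. For each $r$, take any stationary point and bias for the kernel $K$ with cost $\tilde C/\theta_r$. As $r\to-\infty$, the decision value at any $x$ tends to that of the former SVM.*

**Proof.**

As $r\to-\infty$,

$$H^r(x,x')\equiv\frac{1+K(x,x')}{\theta_r}=H(x,x')\,\frac{1+e^{2r}}{1+e^{2r}H(x,x')}\longrightarrow H(x,x').$$

The exponential series gives

$$v^THv=\sum_{m\ge0}\frac{(2a)^m}{m!}\Big\|\sum_tv_tx_t^{\otimes m}\Big\|_2^2.$$

If this vanishes, then $\sum_tv_tp(x_t)=0$ for every polynomial $p$, and the choice $p(x)=\prod_{t\ne s}\|x-x_t\|_2^2$ gives $v_s=0$. So $H$ is positive definite. This property is open among symmetric matrices, which proves the first claim.

For the second, put $w=\theta_rz$. Since $e^Tz=0$, this passes to the kernel $H^r$ and cost $\tilde C$ without changing $g$, $b$, or the decision values. Both labels occur, because otherwise the biases for $H$ would form a half-line. Hence every feasible point has a coordinate below its upper bound and a coordinate above its lower bound. By (A.1), the pairs $(w,b)$ are therefore bounded as $r\to-\infty$.

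Any limit point of these pairs is feasible and satisfies (A.1) for $H$, since a strict bound inequality at the limit also holds near it. There is only one such pair: $w$ is unique by strict convexity, and $b$ by assumption. So $(w,b)$ converges to this pair, and $\sum_tw_tH^r(x_t,x)+b$ converges to its decision value. □
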